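# How Good Can Optimized Finite-Length Ensembles Be: A Second-Order Converse for Iterative Erasure Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amraoui, Montanari and Urbanke maximize the design rate of a standard LDPC ensemble for a given blocklength $n$, channel erasure probability $\epsilon$, and target $P$ for the ensemble-average failure probability of iterative decoding. We bound what any such optimization can achieve. For fixed $\epsilon$ and $P<1/2$, the gap to capacity is asymptotically at least $\pi/2$ times that of the best code. This holds for all degree sequences with check degrees at least two and at most $n^2$ edges, even if failures of $o(\sqrt n)$ bits are ignored. If the threshold is at least $\epsilon$, failures of $o(n)$ bits may be ignored. In this second setting we construct ensembles which show that $\pi/2$ is the best possible factor: it is approached as $P\to0$ and then $\epsilon\to0$.

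## I. Introduction

We consider transmission over the binary erasure channel (BEC) using a random element of the standard ensemble of low-density parity-check (LDPC) codes and iterative decoding. For a fixed degree distribution, the waterfall obeys a Gaussian scaling law [2], [3]. Amraoui, Montanari and Urbanke [1] found an explicit expression for its scaling parameter $\alpha$ (see also [4]) and used it to optimize ensembles of a given length. They observed that higher degrees and stronger expurgation give better rates. How far can this be pushed?

The benchmark is the best code of length $n$ and block error probability $P$. Its rate is [5]
$$1-\epsilon-\sqrt{\epsilon(1-\epsilon)/n}\;Q^{-1}(P)+O(1/n),\tag{1}$$
where $Q$ is the Gaussian tail function. Reed–Muller codes under MAP decoding were recently shown to attain a gap $n^{-1/2+o(1)}$ [6].

LDPC ensembles achieve capacity under iterative decoding [7], [8], and the required growth of their degrees is understood [9], [10]. These results, however, concern infinite blocklength. The scaling laws do not answer our question either, because they keep the degree distribution fixed, whereas the optimal one changes with $n$. As far as we know, (1) has been the only bound on the coefficient of $Q^{-1}(P)/\sqrt n$.

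This paper makes two contributions. First, we show that iterative decoding of standard ensembles loses at least a factor $\pi/2$ in this coefficient. The bound covers unbounded and very irregular degrees on both sides, such as those of [10]. Second, we show that for the waterfall, and for the bit erasure probability, this factor cannot be improved at high rates.

Section I-A states the results. Section II describes the decoder through two independent random sets. Section III proves the converse and Section IV gives the construction. The most technical computations are deferred to Section V.

### A. Limits of the Optimization

An *ensemble* is specified by variable degrees $d_1,\dots,d_n\ge1$ and check degrees $k_1,\dots,k_m\ge2$ with common sum $N\le n^2$. The sockets on the two sides are matched uniformly at random, and the degrees may depend on $n$ in any way. The design rate is $r=1-m/n$, and $(\lambda,\rho)$ is the edge-perspective degree distribution pair. We say that the *threshold is at least $\epsilon$* if
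$$\epsilon\lambda(1-\rho(1-x))\le x\qquad\text{for all }x\in[0,1].\tag{2}$$

Let $B$ be the number of bits left erased by the peeling decoder. As in [1], probabilities are taken over both the graph and the channel, and only failures with $B\ge s_n$ are counted.

**Theorem 1** [Converse]. There is an absolute constant $c_0>0$ for which the following holds. Fix $\epsilon\in(0,1)$ and $P\in(0,1/2)$, and put
$$\alpha_-=\Big(\frac{\pi^2}{4}\,\epsilon(1-\epsilon)+c_0\,\epsilon^2\Big)^{1/2}.$$
Consider ensembles with $n\to\infty$ and $\Pr\{B\ge s_n\}\le P$. Assume that either

- (a) $s_n=o(\sqrt n)$, or
- (b) $s_n=o(n)$ and (2) holds.

Then
$$r\le 1-\epsilon-\alpha_-\,Q^{-1}(P)/\sqrt n+o(n^{-1/2}).$$

Case (a) contains the problem of [1], where $s_n$ is a constant. To operate at a given small gap to capacity, an optimized ensemble must therefore be asymptotically at least $\pi^2/4\approx2.47$ times longer than the best code. The term $c_0\epsilon^2$ shows that this ratio is unbounded as $\epsilon\to1$.

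For the opposite direction define, for $y,y'\in(0,1)$,
$$\kappa(y,y')=\frac{y\wedge y'}{1-y\wedge y'}-\epsilon\sum_{d\ge2}\frac{d}{d-1}(yy')^{d-1},\qquad \alpha_+=\sqrt\epsilon\int_0^1\sqrt{\kappa(y,y)}\,dy\le\frac\pi2\sqrt\epsilon .$$

**Theorem 2** [Achievability for the Waterfall]. Fix $\epsilon\in(0,1)$ and $\eta>0$. For every sufficiently small $P$ there are $s_n=o(n)$ and, for all large $n$, check-regular ensembles with $O(n\ln n)$ edges which satisfy (2), $\Pr\{B\ge s_n\}\le P$, and
$$r\ge1-\epsilon-(\alpha_++\eta)\,Q^{-1}(P)/\sqrt n .$$

**Corollary 1** [Bit Erasure Probability]. Let $\delta(n,P)$ be the least gap $1-\epsilon-r$ among ensembles which satisfy (2) and $\mathbb EB\le Pn$. As $n\to\infty$ and then $P\to0$, all limit points of $\sqrt n\,\delta(n,P)/Q^{-1}(P)$ lie in $[\alpha_-,\alpha_+]$.

Both $\alpha_-$ and $\alpha_+$ are asymptotic to $\frac\pi2\sqrt{\epsilon(1-\epsilon)}$ as $\epsilon\to0$. Hence $\pi/2$ is the best possible factor in case (b) and in the corollary. We do not claim that it is sharp in case (a). Our results concern ensemble averages, and do not cover individually selected codes or multi-edge type ensembles.

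**Example 1.** For $\epsilon=1/2$ the coefficient in (1) is $0.5$, whereas $\alpha_->0.785$ and, numerically, $\alpha_+\approx0.93$. With $n=5000$ and $P=10^{-4}$, the ensembles found in [1] have rates $0.411$ and $0.434$. If remainder terms are dropped, (1) gives the ceiling $0.474$ and Theorem 1 lowers it to $0.459$. These two ceilings are only indicative, since the statements are asymptotic.

*Discussion:* Near capacity, every point of the decoding trajectory is almost critical. Each point needs a margin of $Q^{-1}(P)$ standard deviations, and the area theorem [11] converts the integral of these margins into rate loss. Indeed, if the formula for $\alpha$ in [1] is formally evaluated along the right-regular sequence [8], its average over the trajectory is $\alpha_+$.

The principle of keeping the margin above its fluctuations goes back to Luby's design of LT codes [12]. We also borrow the exponential lifetimes of Janson and Luczak [13] and Hájek's linearization of rank statistics [14].

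## II. Two Independent Sets of Levels

### A. The Decoder

Give each erased variable $v$ an independent exponential lifetime $t_v$ of rate $d_v$, and set
$$V(t)=\sum_{v\text{ erased}}d_v\mathbf 1\{t_v\ge t\},\qquad \mathcal V=\{V(t_v):v\text{ erased}\}.$$

Independently, give each check socket a uniform label in $[0,1]$. Let $j_c(x)$ count the labels of check $c$ that are at most $x$, and let $x_c$ be its second smallest label. Set
$$h_c=j_c\mathbf 1\{j_c\ge2\},\quad H(x)=\sum_ch_c(x),\quad C(x)=\#\{c:x_c\le x\},\quad \mathcal C=\{H(x_c)-1\}_c .$$
As $x$ decreases, $H$ descends from $N$ to $0$ and skips exactly the $m$ levels in $\mathcal C$. The sets $\mathcal V$ and $\mathcal C$ are independent.

We reveal the graph while decoding. Let $A$ be the current number of unmatched sockets on each side. Of these, let $V$ belong to unresolved variables. On the check side, let $H$ of them be *heavy*, meaning that their check has at least two unmatched sockets. There are two kinds of steps.

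- If $A>V$, perform a *removal step*: match a socket of a known variable to a uniform unmatched check socket. With probability $(A-H)/A$ this socket is not heavy, and we call its check *wasted*. Otherwise it is a uniform heavy socket, and we take it to be the one with the largest label.
- If $A=V>H$, match a socket that is not heavy to a uniform unmatched variable socket. This resolves a variable chosen with probability proportional to its degree, and we take it to be the one with the shortest lifetime.

The labels of the remaining heavy sockets are exchangeable and the lifetimes are memoryless, so these choices have the correct law. The decoder stops when $A=V=H$. Call this level $a^*$. Then $B=|\mathcal V\cap[1,a^*]|$.

For a bounded measurable function $\varphi$ on $[0,\infty)$ write
$$\Phi(a)=\int_0^a\varphi,\qquad g(a)=\Phi(a)/a,\qquad g(0)=\varphi(0).$$

**Lemma 1** [Decoding Identity]. With the sums on the right taken over the removal steps,
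$$\sum_{i\in\mathcal C,\,i>a^*}g(i)-\sum_{i\in\mathcal V,\,i>a^*}g(i)=\sum\frac{\Phi(A)-\Phi(H)}{A}+M(g).\tag{3}$$
Here $M(g)$ is the final value of a martingale with predictable variation $\langle M(g)\rangle\le\sum g(H)^2(A-H)/A$.

*Proof.* At the removal steps, $A$ takes each value in $(a^*,N]\setminus\mathcal V$ once. At those which hit a heavy socket, $H$ takes each value in $(a^*,N]\setminus\mathcal C$ once. The left side is therefore $\sum[g(A)-g(H)\mathbf 1\{\text{heavy}\}]$. This is (3) with $M(g)=\sum g(H)[\mathbf 1\{\text{wasted}\}-(A-H)/A]$. ∎

Put $T=\sum(A-H)/A$. For $g=1$, (3) counts the wasted checks:
$$T+M(1)=|\mathcal C\cap(a^*,N]|-|\mathcal V\cap(a^*,N]|\le m.\tag{4}$$
If $|g|\le1$, then $\langle M(g)\rangle\le T$ and $\mathbb EM(g)^2\le m$. Stopping the martingale also gives
$$\Pr\{|M(g)|\ge u,\ \langle M(g)\rangle\le w\}\le w/u^2.\tag{5}$$

### B. Density Evolution

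Bars denote expectations. Put $z_c(x)=(1-x)^{k_c-1}$ and $p(t)=-\bar V'(t)=\epsilon\sum_vd_v^2e^{-d_vt}$. We have
$$\bar H(x)=\sum_ck_cx(1-z_c(x))=Nx(1-\rho(1-x)).$$
Hence $\bar H/x$ is nondecreasing, and
$$d\bar H=\bar H\frac{dx}x+d\bar C,\quad x\bar H'\le2\bar H,\quad Nx^2\le\bar H\le Nx\le\bar H+m.\tag{6}$$

Define
$$Z_V(g)=\sum_{i\in\mathcal V}g(i),\quad Z_C(g)=\sum_{i\in\mathcal C}g(i),\quad \mu_V(g)=\int_0^\infty g(\bar V)\bar V\,dt,\quad \mu_C(g)=\int_0^1g(\bar H)\,d\bar C,$$
and let $Z=Z_C-Z_V$ and $\mu=\mu_C-\mu_V$. Let $x(a)$ be the inverse of $\bar H$, and let $\tau(a)=\inf\{t\ge0:\bar V(t)\le a\}$. Set
$$D(a)=\sum_{i\in\mathcal C,\,i>a}\frac1i-\sum_{i\in\mathcal V,\,i>a}\frac1i,\qquad D_0(a)=-\ln\big(1-\rho(1-x(a))\big)-\tau(a).$$
By (6) and Fubini's theorem,
$$Z(g)=\int_0^N\varphi D\,da,\qquad \mu(g)=\int_0^N\varphi D_0\,da,\qquad \mu(1)=m-\epsilon n.\tag{7}$$
The last identity is the area theorem. Since $\bar V(-\ln y)=N\epsilon y\lambda(y)$, condition (2) implies $D_0\ge0$.

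### C. Fluctuations

Call $g$ a *test function of size $\ell$* if $\varphi$ is continuously differentiable, constant on $[0,1]$, and satisfies $|\varphi|\le\ell$ and $|a\varphi'|\le\ell$. Then $g$, $ag'$ and $a^2g''$ are $O(\ell)$. Call $g$ *positive* if $0\le\varphi\le1$.

The next two lemmas are proved in Section V. Their implied constants depend only on $\ell$, and in particular not on the degrees. Define the independent random variables
$$f_v=\mathbf 1\{v\text{ erased}\}\Big[g(\bar V(t_v))+d_v\int_0^{t_v}(\varphi-g)(\bar V)\,dt\Big],\qquad f_c=g(\bar H(x_c))+\int_0^1g'(\bar H)\,h_c\,d\bar C .$$
Let $\sigma_V^2=\sum_v\operatorname{Var}f_v$, $\sigma_C^2=\sum_c\operatorname{Var}f_c$ and $\sigma^2=\sigma_V^2+\sigma_C^2$.

**Lemma 2** [Uniform Gaussian Approximation]. Let $m\le n$ and let $g$ be a test function. There is a coupling with a standard normal variable $\mathcal N$ such that
$$\mathbb E|Z(g)-\mu(g)-\sigma\mathcal N|=O(n^{0.45}).$$
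Further, $\sigma=O(\sqrt n\ln n)$ and $\mathbb E|Z_V(g)-\mu_V(g)|=O(\sqrt n)$.

**Lemma 3** [Variance]. Let $g$ be a test function and put $\psi=2g\varphi-g^2$. Then $\mathbb Ef_v=\epsilon\int_0^\infty\varphi(\bar V)\,d_ve^{-d_vt}\,dt$, and
$$\sigma_V^2=\mu_V(\psi)-\sum_v(\mathbb Ef_v)^2\ge(1-\epsilon)\mu_V(\psi),\qquad \sigma_C^2=\Gamma-\mu_C(\psi)+\mathcal R,\tag{8}$$
where
$$\Gamma=\sum_ck_c^2\iint\varphi(\bar H(x))\,\varphi(\bar H(x'))\,z_c(x\vee x')\big(1-z_c(x\wedge x')\big)\,dx\,dx',$$
$$\mathcal R=2\int_0^1\varphi(\bar H)\,\Phi(\bar H)\,\big(\bar H'/N-1\big)\,dx .$$
Suppose moreover that $\varphi\ge0$ and that $\varphi(\bar H(x))$ vanishes outside $[b,5b/4]$. If $k_c\ge20$ and $1/2\le k_cb\le2$, then for an absolute constant $c_1>0$,
$$\operatorname{Var}f_c\ge c_1\Big(\int_0^1\varphi(\bar H)\frac{dx}x\Big)^2.\tag{9}$$

## III. Proof of the Converse

We may pass to a subsequence along which $m-\epsilon n\le O(\sqrt n)$, since otherwise there is nothing to prove. By Lemma 2,
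$$\Pr\{Z(g)\ge-b\}\ge1-P-o(1)\quad\Longrightarrow\quad\mu(g)\ge(Q^{-1}(P)-o(1))\,\sigma(g)-b-n^{0.47}.\tag{10}$$
Throughout, estimates are uniform over test functions of a given size.

### A. The Two Sides Must Match

We first claim that every positive test function satisfies
$$\mu(g)\ge-o(\sqrt n).\tag{11}$$
In case (b) this follows from $D_0\ge0$. In case (a), consider the event $\{B<s_n\}$. On it, (3) gives $Z(g)\ge M(g)-s_n$, and (4) gives $T\le m-|\mathcal V|+s_n+|M(1)|$. The last quantity is at most $n^{0.6}$, except with probability $o(1)$. By (5), $Z(g)\ge-s_n-n^{0.4}$ with probability at least $1-P-o(1)$. Since $Q^{-1}(P)>0$, (10) proves the claim.

In particular, $m=\epsilon n+O(\sqrt n)$. If $g$ is any test function of size $\ell$, then $(1\pm g/\ell)/2$ are positive. Hence
$$|\mu(g)|=O(\sqrt n).\tag{12}$$

Apply (12) to a smooth $g$ with values in $[0,1]$ which vanishes below $\epsilon N$ and equals one above $\sqrt\epsilon N$. Then $\mu_V(g)=0$, and $\bar H\ge Nx^2$ yields
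$$\sum_c(1-\epsilon^{1/4})^{k_c}\le\sum_c\Pr\{x_c\ge\epsilon^{1/4}\}\le\mu_C(g)=O(\sqrt n).\tag{13}$$
So only $O(\sqrt n)$ checks have degree below any fixed bound.

### B. Every Level Needs a Margin

Fix a large $K\ge20$ and a small $\gamma\in(0,\epsilon)$. From now on we use only (11)–(13) and $s_n\le\gamma n/2$.

Take a smooth $\theta\ge0$ supported on $[-1,1]$ with $\sum_{j\in\mathbb Z}\theta(\cdot-j)=1$. For $j\ge1$ let
$$\varphi_j(a)=\theta(K\ln a-j),\qquad \chi_j=1-\sum_{i\ge j}\varphi_i,$$
and let $g_j$ be the positive test function generated by $\varphi_j$. The function $\chi_j$ equals one below $e^{(j-1)/K}$ and zero above $e^{j/K}$. The functions $g_j$, $\chi_j$ and $\psi_j=2g_j\varphi_j-g_j^2$ are all test functions, of a size that depends only on $K$.

Let $J$ be the least index with $\mu_V(\chi_J)\ge\gamma n$. By Lemma 2, with high probability $\mathcal V$ has at least $\gamma n/2$ points below $e^{J/K}$. Therefore $a^*<e^{J/K}$ with probability at least $1-P-o(1)$.

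On this event, apply (3) to the test function $g^*$ generated by $\varphi=1-\chi_{J+1}$. It gives
$$\sum\mathbf 1\{H\ge e^{(J+1)/K}\}\frac{A-H}A\le Z(g^*)-M(g^*).$$
By (12) and Lemma 2, the right side is at most $n^{0.6}$ with high probability. For $j\ge J+2$, the left side bounds $\langle M(g_j)\rangle$, and (3) gives $Z(g_j)\ge M(g_j)$. By (5), the hypothesis of (10) holds for $g_j$ with $b=n^{0.4}$.

Sum (10) over the $O(\ln n)$ indices $J+2\le j\le K\ln N+1$, and add (11) for the test function generated by $\varphi=\chi_{J+2}$. These generators add up to one on $[0,N]$, so
$$m-\epsilon n\ge(Q^{-1}(P)-o(1))\sum_j\sigma(g_j)-o(\sqrt n).\tag{14}$$
All sums over $j$ below have this range.

### C. Summing the Standard Deviations

Let $I_j=\{x:\varphi_j(\bar H(x))\ne0\}$. Since $\bar H/x$ is nondecreasing, any two points of $I_j$ have ratio at most $e^{2/K}$. By (8),
$$\sigma(g_j)^2\ge\epsilon\,\sigma_C(g_j)^2+(1-\epsilon)\big(\Gamma_j-\mu(\psi_j)+\mathcal R_j\big).$$

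We first discard the last two terms. By (12), $\sum_j|\mu(\psi_j)|^{1/2}=O(n^{1/4}\ln n)$. By (6), $\mathcal R_j\ge-e_j$, where $e_j=2\int_{I_j}(Nx-\bar H)\,dx$. By (13) and (6), respectively,
$$e_j\le2\sum_c\frac1{k_c+1}=o(m),\qquad e_j\le2m\big(e^{(j+1)/K}/N\big)^{1/2}.$$
The second bound decays geometrically from the largest $j$, so $\sum_j\sqrt{e_j}=o(\sqrt m)$. Minkowski's inequality now gives
$$\sum_j\sigma(g_j)\ge\Big[(1-\epsilon)\Big(\sum_j\sqrt{\Gamma_j}\Big)^2+\epsilon\Big(\sum_j\sigma_C(g_j)\Big)^2\Big]^{1/2}-o(\sqrt n).\tag{15}$$

Next we show that the omitted levels involve few checks. Since $\bar V\le p$, we have $\mu_V(\chi_1)\le e$, so $J\ge2$ for large $n$. Minimality of $J$ gives $e^{(J-2)/K}<\epsilon N$. Put $x_0=x(e^{(J-2)/K})$. Then $\sum_j\varphi_j(\bar H(x))=1$ for $x\ge2x_0$, and by (12),
$$\bar C(x_0)\le\mu_C(\chi_{J-1})\le\gamma n+O(\sqrt n).$$

Call a check *good* if $k_c\ge K$ and $k_cx_0\le\gamma^{1/3}$. The probability that $x_c\le x_0$ is at least an absolute constant times $\min(1,k_cx_0)^2$. Together with (13), this shows that for large $n$ all but a fraction $O(\gamma^{1/3})$ of the checks are good. The implied constant depends only on $\epsilon$.

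Extend $z_c$ by zero beyond $1$, and define $\omega_c\ge0$ by
$$\omega_c(x)^2=z_c(e^{2/K}x)\big(1-z_c(e^{-2/K}x)\big).$$
On $I_j\times I_j$, the kernel $z_c(x\vee x')(1-z_c(x\wedge x'))$ is at least $\omega_c(x)\omega_c(x')$. The Cauchy–Schwarz inequality over the checks gives
$$\sum_j\sqrt{\Gamma_j}\ge\frac1{\sqrt m}\sum_j\sum_ck_c\int\varphi_j(\bar H)\,\omega_c\,dx\ge\frac1{\sqrt m}\sum_{c\text{ good}}k_c\int_{2x_0}^1\omega_c\,dx .$$
Substitute $u=k_cx$. As $K\to\infty$ and $\gamma\to0$, Fatou's lemma shows that each summand has lower limit at least
$$\int_0^\infty\sqrt{e^{-u}(1-e^{-u})}\,du=\frac\pi2,$$
uniformly over good checks. The degree has dropped out, which is why irregular checks cannot beat this bound.

Similarly, for a good check, (9) applies to every $j$ such that $I_j$ meets $[1/k_c,2/k_c]$. For small $\gamma$, the integrals in (9) for these $j$ add up to at least $\ln2$. Hence
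$$\sum_j\sigma_C(g_j)\ge\frac{\sqrt{c_1}\,\ln2}{\sqrt m}\,\#\{\text{good checks}\}.$$

Set $c_0=c_1\ln^22$ and insert the last two bounds into (15) and (14). For every $\eta>0$ we obtain $K$ and $\gamma$, depending only on $\epsilon$ and $\eta$, such that
$$m-\epsilon n\ge(\alpha_--\eta)\,Q^{-1}(P)\sqrt n-o(\sqrt n).\tag{16}$$
This proves Theorem 1. ∎

Under (2), the proof of (16) used only $s_n\le\gamma n/2$. If $\mathbb EB\le Pn$, then $\Pr\{B\ge\gamma n/2\}\le2P/\gamma$. Since $Q^{-1}(2P/\gamma)\sim Q^{-1}(P)$ as $P\to0$, the lower bound of Corollary 1 follows. Its upper bound follows from Theorem 2 with target $P/2$.

## IV. Ensembles Close to the Bound

We perturb Shokrollahi's right-regular sequence [8] so that it has a prescribed margin. Put $\Lambda(y)=-y\ln(1-y)$.

**Lemma 4** [Prescribed Margin]. There is a continuous centered Gaussian process $Y$ on $(0,1)$ with covariance $\kappa$, and it has the following property. Let
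$$S(y)=b\big((1-y)^{-3/4}-1\big)+yR(y),$$
where $b>0$ and $R$ is a polynomial that is positive on $[0,1]$. For all large $n$ there are check-regular ensembles with $N=O(n\ln n)$ which satisfy (2) and $m-\epsilon n=\sqrt m\int_0^1S+o(\sqrt m)$, such that for every $y_0\in(0,1)$,
$$\limsup_n\Pr\{B\ge m\Lambda(y_0)\}\le\Pr\{S(y)+Y(y)\le0\text{ for some }y\in[y_0,1)\}.$$

*Proof of Theorem 2.* Let $\Omega(y)=\max\{\sqrt{\kappa(y,y)},\,\eta(1-y)^{-3/4}\}$. The kernel $\kappa$ is that of Brownian motion at time $y/(1-y)$, minus a positive semidefinite kernel. By the Sudakov–Fernique inequality [15], $u_0=\mathbb E\sup(-Y/\Omega)$ is at most its Brownian counterpart, which is finite. The variance of $Y/\Omega$ is at most one, so the Borell–TIS inequality [15] gives
$$\Pr\{\sup(-Y/\Omega)\ge u\}\le P/2\qquad\text{for }u=u_0+\sqrt{2\ln(2/P)}.$$

The function $\Omega_0=\Omega-\eta((1-y)^{-3/4}-1)$ extends to a positive continuous function on $[0,1]$. Given $y_0$, take $b=u\eta$ and a polynomial $R$ with $0<R-u\Omega_0/\max(y,y_0)<1$. Then $S\ge u\Omega$ on $[y_0,1)$, and
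$$\int_0^1S\le u(\alpha_+/\sqrt\epsilon+4\eta)+1 .$$
This bound does not depend on $y_0$. Apply Lemma 4 and let $y_0\to0$ slowly enough with $n$. Since $u\sim Q^{-1}(P)$ as $P\to0$ and $\eta$ is arbitrary, the theorem follows. ∎

The rest of this section proves Lemma 4. Put $\gamma=\Lambda(y_0)$. Implied constants may depend on $\epsilon$, $S$ and $\gamma$. The symbols $O_p$ and $o_p$ denote bounds in probability.

### A. The Degrees

Given $m$, give every check the degree $k=1+\lceil0.6\ln m/\ln\frac1{1-\epsilon}\rceil$, so that $N=mk$. The inverse of $x\mapsto1-\rho(1-x)$ is
$$\hat x(y)=1-(1-y)^\beta=\sum_{i\ge1}q_iy^i,\qquad\beta=\frac1{k-1}.$$
Its coefficients satisfy
$$\sum_{l\ge i}q_l=\frac{iq_i}\beta=\prod_{l<i}\Big(1-\frac\beta l\Big)=i^{-\beta}(1+O(\beta)).$$
Write $S=\sum_{i\ge1}S_iy^i$, so that $S_i\asymp i^{-1/4}$ for large $i$. Then $E_i=Nq_i-\sqrt mS_i$ satisfies $E_i\asymp m/i$ for $i\le m^{0.65}$.

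Provide $E_i/(\epsilon(i+1))$ variables of degree $i+1$, rounding cumulative counts down. Insert them in order of increasing degree as long as their total degree is at most $N$. Let $\Delta$ be the last degree inserted, and give the leftover sockets to the last variable.

The variables of degree at most $d\le m^{0.65}$ have total degree $(N/\epsilon)(1-d^{-\beta}+O(\beta))$. Therefore $\Delta\asymp(1-\epsilon)^{-(k-1)}\asymp m^{0.6}$, and all degrees are $O(\Delta)$. Since $N\int_0^1\hat x=m$ and the truncation loses only $o(\sqrt m)$ variables,
$$\epsilon n=m-\sqrt m\int_0^1S+o(\sqrt m).$$
To reach a prescribed length, take the least $m$ that gives enough variables. Delete the $o(\sqrt m)$ surplus variables from those of degree two, and give their sockets to the last variable.

Put $\zeta=1-y+1/\Delta$. The function $d\mapsto dy^{d-1}$ is unimodal, and is $O(y/\zeta)$ on our degrees. Summation by parts bounds the rounding errors and gives
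$$W(y):=N\big(\hat x(y)-\epsilon\lambda(y)\big)=\sqrt m\sum_{i<\Delta}S_iy^i+N\sum_{i\ge\Delta}q_iy^i+O(y/\zeta)+o(\sqrt m)\,y .$$
It follows that $W/\sqrt m\to S$ locally uniformly on $[0,1)$, and that
$$W(y)\gtrsim\sqrt m\,y\,\zeta^{-3/4}\ \text{ on }[0,1],\qquad W(y)\lesssim\sqrt m/\zeta\ \text{ if }1-y\gtrsim1/\Delta.\tag{17}$$
In particular, (2) holds. In the same way, $p(t)\asymp m/(t+1/\Delta)$ for bounded $t$. For fixed $d$, the number of variables of degree $d$ is $(1+o(1))\,m/(\epsilon d(d-1))$.

### B. The Mean Margin

Let $a_1=\epsilon N+m^{0.9}$. Since $\operatorname{Var}V(0)\le p(0)=O(m^{1.6})$, we have $V(0)\le a_1$ with high probability.

For $a\in[\gamma m,a_1]$, write $x=x(a)$, $z=(1-x)^{k-1}$, $y=1-z$ and $t_0=-\ln y$. Then $x\le\epsilon+m^{-0.1}$, so $z\gtrsim1/\Delta$ and $t_0\asymp z$. We claim that
$$z^{1/4}/\sqrt m\lesssim D_0(a)\lesssim1/\sqrt m.\tag{18}$$

If $a>\epsilon N$, then $D_0=t_0\asymp m^{-0.6}$ and the claim holds. Otherwise $D_0=t_0-\tau$ and
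$$\int_\tau^{t_0}p\,dt=yW(y).$$
On $[0,t_0]$ we have $p\gtrsim m/z$, so (17) gives the upper bound. If $\tau\ge t_0/2$, then $p\lesssim m/z$ on $[\tau,t_0]$, and (17) gives the lower bound. If $\tau<t_0/2$, then $D_0\gtrsim z\gtrsim z^{1/4}/\sqrt m$.

Since $a/m\to\Lambda(y)$ and $p(t_0)/m\to y\Lambda'(y)$, the same identity shows that, locally uniformly on $(0,1)$,
$$\sqrt m\,\Lambda'(y)\,D_0(m\Lambda(y))\to S(y).\tag{19}$$

### C. Uniform Control of the Fluctuations

We next show that
$$\sup_{a\in[\gamma m,a_1]}\sqrt m\,z^{-1/3}\,|D(a)-D_0(a)|=O_p(1).\tag{20}$$
For independent pairs $(w_i,T_i)$, symmetrization and Doob's inequality give
$$\mathbb E\sup_t\Big|\sum_i\big(w_i\mathbf 1\{T_i\ge t\}-\mathbb Ew_i\mathbf 1\{T_i\ge t\}\big)\Big|^2\le16\sum_i\mathbb Ew_i^2 .\tag{21}$$

*1) Variable side:* Let $\nu(t)$ count the expired lifetimes. Its intensity is $V(t)$. With $t(a)=\inf\{t\ge0:V(t)\le a\}$,
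$$\sum_{i\in\mathcal V,\,i>a}\frac1i=t(a)+X(t(a)),\qquad X(t)=\int_0^t\mathbf 1\{V>\gamma m\}\frac{d\nu-V\,dt}V .$$
The martingale $X$ has predictable variation at most $t/(\gamma m)$. Apply Doob's inequality and (21) on dyadic blocks of $t+1/\Delta$. Uniformly for bounded $t$, we get
$$|X(t)|+|V(t)-\bar V(t)|/p(t)=O_p(1)\,(t+1/\Delta)^{1/3}/\sqrt m.$$
The right side is $o_p(t+1/\Delta)$, and $p$ changes by a bounded factor over such distances. By monotonicity of $V$, the same bound with $t=\tau(a)$ holds for $|t(a)-\tau(a)|$. Finally, $\tau(a)+1/\Delta\lesssim z$.

*2) Check side:* We have $h_c=j_c-\mathbf 1\{j_c\ge1\}+\mathbf 1\{j_c\ge2\}$. For $x\ge x(\gamma m)/2$ we also have $kx\gtrsim1$ and $\bar H\asymp Nx$. Applying (21) on dyadic blocks of $kx$ gives $H/\bar H=1+O_p(m^{-1/2})$, uniformly in this range. Consequently,
$$\sum_{i\in\mathcal C,\,i>a}\frac1i=\big(1+O_p(m^{-1/2})\big)F(\tilde x),\qquad F(x)=\sum_{c:\,x_c\ge x}\frac1{\bar H(x_c)},$$
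where $\tilde x=\inf\{x:H(x)>a+1\}=x(a)(1+O_p(m^{-1/2}))$.

By (6), $\bar F(x)=-\ln y$. Since $\Pr\{x_c\ge x\}\le(1+kx)z$, (21) bounds the second moment of $\sup_{[x,1]}|F-\bar F|$ by $O(z/m)$. Dyadic blocks of $z$ give $|F-\bar F|=O_p(1)\,z^{1/3}/\sqrt m$. Replacing $\tilde x$ by $x(a)$ changes $\bar F$ by $O_p(1)\,z\ln(1/z)/\sqrt m$. This proves (20).

### D. The Gaussian Limit

Put $Y_m(y)=\sqrt m\,\Lambda'(y)\,(D-D_0)(m\Lambda(y))$. We show that $Y_m$ converges weakly to $Y$ on compact subintervals of $(0,1)$.

On compact ranges of $t>0$ and $kx>0$, consider $(V-\bar V)/\sqrt m$, the three parts of $(H-\bar H)/\sqrt m$, and $\sqrt m(F-\bar F)$. Each is $m^{-1/2}$ times a centered sum of independent one-jump processes. For $l\le4$, the sum of the $l$-th powers of the jumps of these processes in an interval of length $h$ has mean $O(mh)$. The moment criterion [16, Thm. 13.5] gives tightness. The limits are continuous, because the largest normalized jump tends to zero.

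The martingale $\sqrt mX$ has vanishing jumps and uniformly Lipschitz predictable variation, so it has the same property [17, Ch. VI]. Inversion now gives
$$t(a)-\tau=\frac{(V-\bar V)(\tau)}{p(\tau)}+o_p(m^{-1/2}),\qquad k(\tilde x-x)=-\frac{k\,(H-\bar H)(x)}{\bar H'(x)}+o_p(m^{-1/2}).$$
The difference between $\sum_{i\in\mathcal C,\,i>a}1/i$ and $F(\tilde x)$ has increments bounded by $O_p(m^{-1/2})$ times those of $F(\tilde x)$. Hence $Y_m$ is tight, with continuous limits.

To identify the limit, take a smooth $f$ with compact support in $(0,1)$, and define $\varphi$ by $\varphi(m\Lambda(y))=f(y)$. By (7), $\int fY_m=(Z(g)-\mu(g))/\sqrt m$. In Lemma 3 we have $\mu(\psi)=O(\sqrt m)$, because $D_0\ge0$, and $\mathcal R=O(m/k)$. Moreover,
$$\frac\Gamma m\to\iint f(y)f(y')\frac{y\wedge y'}{1-y\wedge y'}\,dy\,dy',\qquad \frac1m\sum_v(\mathbb Ef_v)^2\to\epsilon\sum_{d\ge2}\frac d{d-1}\Big(\int f(y)\,y^{d-1}dy\Big)^2.$$
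By Lemma 2, $\int fY_m$ converges to a centered Gaussian variable of variance $\iint f(y)f(y')\kappa(y,y')\,dy\,dy'$. This identifies the limit and also proves that $Y$ exists.

### E. Decoding Failure

Suppose that $B\ge\gamma m$ and $V(0)\le a_1$. Then $a^*\in[\gamma m,a_1]$, and $0\le D\le D(a_1)$ above $a_1$. By (4), (18) and (20),
$$T+M(1)=a^*D(a^*)+\int_{a^*}^ND\,da=O_p(\sqrt m\ln m).$$

Now use (3) with $\varphi=\mathbf 1_{[0,\gamma m]}$. Since $\Phi(A)=\Phi(H)$ at every step, it reads $\gamma m\,D(a^*)=M(g)$. By (5), $D(a^*)\le m^{-0.68}$, except with probability $o(1)$.

On the other hand, (18) gives $D_0\gtrsim z^{1/4}/\sqrt m\gtrsim m^{-0.65}$. A failure at a level with $z\le z_0$ therefore forces the supremum in (20) to be $\gtrsim z_0^{-1/12}$. The limiting probability of this event vanishes as $z_0\to0$.

By (19), a failure at a level with $z>z_0$ forces $S+Y_m\le o(1)$ somewhere on $[y_0,1-z_0/2]$. The weak convergence of $Y_m$ completes the proof of Lemma 4. ∎

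## V. Fluctuations of the Level Sums

### A. Proof of Lemma 2

*1) Variable side:* With $\nu$ counting the expired lifetimes as above,
$$Z_V(g)=\int\Phi(V)\,dt+\int g(V)\,(d\nu-V\,dt).$$
Replace $\Phi(V)$ by $\Phi(\bar V)+\varphi(\bar V)(V-\bar V)$, and $g(V)$ by $g(\bar V)$. The result is $\mu_V(g)+\sum_v(f_v-\mathbb Ef_v)$.

Both $\varphi$ and $g$ vary by $O(|a-b|/\max(a,b))$ between $a$ and $b$. Hence the first absolute moment of the first error, and the second moment of the second error, are at most a constant times
$$\int\mathbb E\frac{(V-\bar V)^2}{\max(V,\bar V)}\,dt\le\int\min\Big(\frac p{\bar V},\,2p\Big)dt\le\ln N+2 .$$
Here we used $\operatorname{Var}V\le p$ and $\mathbb E|V-\bar V|\le2\bar V\le2p$. Since $f_v=O(1+d_vt_v)$ has bounded moments, the assertion on $Z_V$ follows.

*2) Check side:* Put $G(x)=g(\bar H(x))$ and $\xi=g(H-1)-G$, with $g(-1)=g(0)$. Then
$$Z_C(g)=\sum_cG(x_c)+\int\xi\,dC.$$
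The range $\bar H\le1$ contributes $O(1)$ in mean to the integral, and $g'(\bar H)=0$ there. The remaining range has $dx/x$-measure at most $\ln N$.

As $x$ decreases, the points $x_c$ arrive with intensity $U\,dx/x$, where $U=2\#\{c:j_c=2\}\le H$. We have $\bar U\,dx/x=d\bar C$ and $\operatorname{Var}U\le2\bar H$. Formula (22) below gives $\operatorname{Var}H\le3\bar H$. Since $\xi$ is bounded and $\xi=O(|H-1-\bar H|/\bar H)$, Taylor's formula gives, for $\bar H\ge1$,
$$\mathbb E\xi^2=O(1/\bar H),\qquad \mathbb E\xi^2U=O(1),\qquad \mathbb E|\xi-g'(\bar H)(H-\bar H)|=O(1/\bar H).$$
Successively replace $dC$ by $U\,dx/x$, then $U$ by $\bar U$, and then $\xi$ by $g'(\bar H)(H-\bar H)$. By the martingale isometry, the Cauchy–Schwarz inequality and the last estimate, respectively, each replacement costs $O(\ln n)$ in $L^1$. We obtain $\mu_C(g)+\sum_c(f_c-\mathbb Ef_c)$.

*3) Normal approximation:* Checks of very high degree need separate treatment. Write $f_c=f_c'+f_c''$, where $f_c'=\int g'(\bar H)\,j_c\,d\bar C$. Since $\int|g'(\bar H)|\,d\bar C=O(\ln n)$, we have $f_c''=O(\ln n)$. Also, $f'_c$ is a sum of independent terms of size $O(\ln n)$, one per socket. By (6) and $\bar C\le\bar H$,
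$$\Big(\sum_c\operatorname{Var}f'_c\Big)^{1/2}\le\int|g'(\bar H)|\sqrt{\bar H+m}\;d\bar C=O(\sqrt n\ln n).$$
This gives the bound on $\sigma$.

At most $O(\sqrt n\ln^2n)$ checks have $\operatorname{Var}f_c'>\sqrt n$. For these, drop the centered $f_c''$, at a total cost of $O(n^{1/4}\ln^2n)$ in $L^2$, and split $f_c'$ into its socket terms. By Rosenthal's inequality, the third absolute moments of all remaining centered summands add up to $\beta_3=O(n^{5/4}\ln^2n)$.

A sum of independent centered variables with total variance $\tilde\sigma^2$ is within Wasserstein distance $O(\beta_3/\tilde\sigma^2)$ of the normal law with the same variance [18]. This distance is also at most $2\tilde\sigma$. The smaller of the two bounds is $O(\beta_3^{1/3})=O(n^{0.45})$. Since $|\sigma-\tilde\sigma|=O(n^{1/4}\ln^2n)$, the lemma follows. ∎

### B. Proof of Lemma 3

*1) Variable side:* The formula for $\mathbb Ef_v$ is immediate. Let $I(t)=\int_0^t(\varphi-g)(\bar V)$. Two integrations by parts give
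$$\sum_v\mathbb Ef_v^2=\int g(\bar V)^2\bar V\,dt+2\int p\,\varphi(\bar V)\,I\,dt=\int g(\bar V)^2\bar V\,dt+2\int\Phi(\bar V)\,I'\,dt=\mu_V(\psi).$$
Since $f_v$ vanishes unless $v$ is erased, $(\mathbb Ef_v)^2\le\epsilon\,\mathbb Ef_v^2$. This proves the first half of (8).

*2) Check side:* Let $\nu_c$ put a unit mass at each label of $c$ except the smallest. By (6),
$$g'(\bar H)\,d\bar C=dG-(\varphi-g)(\bar H)\,\frac{dx}x.$$
Integration by parts gives $f_c=k_cG(1)-\mathcal M_c-\mathcal I_c$, where
$$\mathcal M_c=\int G\,\Big(d\nu_c-h_c\frac{dx}x\Big),\qquad \mathcal I_c=\int\varphi(\bar H)\,h_c\frac{dx}x .$$

In the time $-\ln x$, the process $h_c$ is a Markov chain on $\{0,2,3,\dots\}$ that moves to the next lower state at rate $h_c$. Thus $\mathcal M_c$ is a martingale integral, and
$$\sum_c\operatorname{Var}\mathcal M_c=\int G^2\bar H\frac{dx}x.$$

Consider the Doob martingale of $h_c(x')$. At any time $x>x'$, the expectation of its jump size times its jump rate is $-x'\bar h_c'(x')$, because the generator commutes with the semigroup. Hence $\operatorname{Cov}(\mathcal M_c,h_c(x'))=-x'\bar h_c'(x')\int_{x'}^1G\,dx/x$, and so
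$$\sum_c\operatorname{Cov}(\mathcal M_c,\mathcal I_c)=-\int G^2\bar H\frac{dx}x .$$

For $x'\le x$, the identity $h_c=j_c-\mathbf 1\{j_c=1\}$ gives
$$\operatorname{Cov}(h_c(x),h_c(x'))=(1-x)\,x'\bar h_c'(x')+k_c^2\,xx'\,z_c(x)\big(1-z_c(x')\big).\tag{22}$$
Therefore
$$\sum_c\operatorname{Var}\mathcal I_c=2\int\varphi(\bar H)\Phi(\bar H)(1-x)\frac{dx}x+\Gamma.$$
Adding the three contributions, we find
$$\sigma_C^2=\Gamma+\int\psi(\bar H)\bar H\frac{dx}x-2\int\varphi(\bar H)\Phi(\bar H)\,dx .$$
Now substitute $\bar H\,dx/x=d\bar H-d\bar C$. Since $\psi=(ag^2)'$,
$$\int\psi(\bar H)\,d\bar H=\frac{\Phi(N)^2}N=\frac2N\int\varphi(\bar H)\Phi(\bar H)\,d\bar H.$$
This proves the second half of (8).

*3) Proof of (9):* Let $\delta_j(x)$ be the jump of the Doob martingale of $\mathcal M_c+\mathcal I_c$ when $h_c$ leaves state $j$ at $x$. Then
$$\operatorname{Var}f_c=\int\sum_{j\ge2}j\Pr\{j_c(x)=j\}\,\delta_j(x)^2\,\frac{dx}x.$$
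Put $w=x'/x$. Given $h_c(x)=0$, $2$ or $3$, the mean of $h_c(x')$ is $0$, $2w^2$ or $6w^2-3w^3$, respectively. Therefore
$$\delta_2(x)-\delta_3(x)=\int_0^x\varphi(\bar H(x'))\,w^2(2-3w)\,\frac{dx'}{x'}.$$

Take $x\in[5b/2,5b]$. On the support of the integrand we have $w\in[1/5,1/2]$, so $w^2(2-3w)\ge1/20$. Also $5/4\le k_cx\le10$ and $x\le1/2$, so the states $2$ and $3$ both have probability bounded below by an absolute constant. Integrating over these $x$ proves (9). ∎

## References

[1] A. Amraoui, A. Montanari and R. Urbanke, "How to find good finite-length codes: From art towards science," arXiv:cs/0607064, 2006.

[2] A. Amraoui, A. Montanari, T. Richardson and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] A. Dembo and A. Montanari, "Finite size scaling for the core of large random hypergraphs," *Ann. Appl. Probab.*, vol. 18, 2008.

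[4] T. Nozaki, K. Kasai and K. Sakaniwa, "Analytical solution of covariance evolution for irregular LDPC codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, "Optimal finite-length scaling for Reed-Muller codes on the BEC," arXiv:2612.22719, 2026.

[7] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[8] A. Shokrollahi, "New sequences of linear time erasure codes approaching the channel capacity," in *Proc. AAECC-13*, 1999.

[9] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[10] S. Kudekar and R. Urbanke, "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978, 2026.

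[11] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] M. Luby, "LT codes," in *Proc. 43rd IEEE FOCS*, 2002.

[13] S. Janson and M. Luczak, "Asymptotic normality of the $k$-core in random graphs," *Ann. Appl. Probab.*, vol. 18, 2008.

[14] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, 1968.

[15] R. Adler and J. Taylor, *Random Fields and Geometry*, Ch. 2. Springer, 2007.

[16] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[17] J. Jacod and A. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[18] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.
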